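# Root-n quantile regression for short longitudinal data when some individual effects share an isolated value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking individual effects toward a common value with an $\ell_1$ penalty is most natural when some individuals really share that value. We show that such ties can remove the incidental parameter problem from quantile regression with location-shift effects and conditionally independent observations. Suppose that a positive fraction of the individuals, whose identities are unknown, have a common effect. The other effects are bounded and separated from it by a fixed gap, but may depend arbitrarily on the covariates. Suppose also that the errors satisfy the Paley–Wiener condition, as all errors bounded on one side do, though Gaussian errors do not. Then, under moment, density and design conditions, three observations per individual yield a $\sqrt n$-consistent, asymptotically Gaussian estimator of the coefficient process. The estimator is a quantile regression with signed weights, whose existence follows from the Beurling–Malliavin theorem. If the ties, the gap or the Paley–Wiener condition is dropped, no estimator attains a polynomial rate throughout the model, for any fixed number of observations per individual.

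*AMS subject classifications:* 62G05; 62G20; 62J05; 42A38

*Keywords:* Quantile regression; Fixed effects; Incidental parameters; Sparsity; Deconvolution; Multiplier theorem

## 1. Introduction

Longitudinal studies usually follow many individuals for a few visits each. Koenker [18] proposed a quantile regression model for such data in which each individual has a location shift and the covariate effects $\beta(\tau)$ vary with the quantile. He shrank the shifts toward a common value with an $\ell_1$ penalty. His asymptotics let the number of visits, $m$, grow with the number of individuals, $n$, and he singled out fixed $m$ as a critical open direction.

The theory for growing $m$ is now well developed. See Kato et al. [15] and Galvao et al. [11] for growth conditions, Lamarche [21] for the penalty, Gu and Volgushev [12] for effects that fall into separated groups, and Chiang and Wu [8] and Arellano et al. [2] for the bias.

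For fixed $m$ much less is available. Rosen [23] and Khan and Tamer [16] study what a single quantile restriction identifies. Canay [6] and Evdokimov [10] obtain identification by deconvolution, which is an ill-posed operation. The rate $\sqrt n$ has been reached by parameterizing the distributions, as in Arellano and Bonhomme [1], or for a slope common to all quantiles, as in Khan and Tamer [17]. I know of no such result when $\beta(\cdot)$ and the distribution of the effects are both infinite dimensional.

The $\ell_1$ penalty suggests where to look, since it sets many estimated effects exactly equal. What can be learned from a short panel if some of the true effects are equal?

We will see that $\beta(\cdot)$ can then be estimated at rate $\sqrt n$ with $m=3$, provided the remaining effects are bounded and stay away from the common value, and the errors satisfy the Paley–Wiener condition. The tied fraction and the gap are fixed but may be arbitrarily small, so in general no individual can be classified reliably. Covariates may be continuous, and the effects may depend on them in any way. The error densities need no derivatives, and their characteristic functions may have zeros. Section 4 shows that none of the three structural assumptions can simply be omitted. Without the gap, for example, no polynomial rate can be guaranteed even if 99 percent of the effects are tied.

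## 2. Models and methods

We take the model of [18] to hold at every quantile, with observations independent given the effects and covariates:

$$y_{ij}=\alpha_i+u_{ij},\qquad u_{ij}=x_{ij}^\top\beta(U_{ij}),\qquad j=1,\dots,m,\quad i=1,\dots,n. \tag{2.1}$$

The vectors $(\alpha_i,x_{i1},\dots,x_{im})$ are iid. The $U_{ij}$ are iid uniform on $(0,1)$ and independent of them. The first coordinate of $x_{ij}\in\mathbb R^p$ is one, so the common effect can be absorbed in the intercept and taken to be zero. The other effects lie in

$$S=\{a:\ c\le |a|\le M\},\qquad 0<c<M<\infty .$$

Only three observations per individual will be used, so we set $m=3$ until Section 4. We drop the index $i$ for a generic individual. The distribution function and characteristic function of $x^\top\beta(U)$ are $F(\cdot|x)$ and $\varphi(\cdot|x)$.

### 2.1. Removing the effects by weighting

Suppose that we had uniformly bounded functions $w_x$ satisfying

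$$Ew_x(a+x^\top\beta(U))=0\quad(a\in S),\qquad g(x):=Ew_x(x^\top\beta(U))>0 . \tag{2.2}$$

Weight each observation by means of the other two, setting

$$W_j=\prod_{l\ne j}w_{x_l}(y_l),\qquad G_j=I(\alpha=0)\prod_{l\ne j}g(x_l).$$

**Proposition.** *Under (2.2), $E\,W_jT(y_j,x_j)=E\,G_jT(u_j,x_j)$ for every bounded $T$.*

**Proof.** Given $\alpha$ and the covariates, the three factors on the left are independent. Each weight has conditional mean $I(\alpha=0)g(x_l)$. □

In expectation, then, a quantile regression weighted by $W_j$ is a positively weighted quantile regression on the tied individuals alone.

The idea has antecedents. Hall and Zhou [13] estimated finite mixtures nonparametrically from three measurements, and Bonhomme et al. [5] isolate a component of a finite mixture with weights built from two of them. Here a continuum of components must be removed. Annihilating the effects by a projection is the principle of Bonhomme's [4] functional differencing for parametric likelihoods. Hesse [14] showed that an atom in a *known* contaminating distribution makes deconvolution well posed.

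For standard Laplace errors, (2.2) is solved by $w=\chi-\chi''$, where $\chi$ is smooth, supported in $(-c,c)$, and $\chi(0)=1$. For Gaussian errors it has no solution, because $Ew(a+u)$ is analytic in $a$. The difficulties are to solve (2.2) in general, and to do so without knowing $\beta$.

### 2.2. The weights as penalized least squares residuals

Let $\mathcal H$ be the real Hilbert space with reproducing kernel

$$k(u,v)=(1+|u-v|)e^{-|u-v|}=\frac2\pi\int\frac{e^{it(u-v)}}{(1+t^2)^2}\,dt .$$

We have $\|k(\cdot,u)\|=1$ and $\|k(\cdot,u)-k(\cdot,v)\|\le|u-v|$. In particular, $\sup|w|\le\|w\|$. For measurable $b:(0,1)\to\mathbb R^p$ put

$$\mu_{b,x}(a)=\int_0^1k(\cdot,a+x^\top b(\tau))\,d\tau ,\qquad\text{so that}\qquad \langle w,\mu_{b,x}(a)\rangle=Ew(a+x^\top b(U)).$$

From now on, $w_x$ is the residual from projecting $\mu_{\beta,x}(0)$ on the closed span of $\{\mu_{\beta,x}(a):a\in S\}$. It satisfies the first part of (2.2), and $g(x)=\|w_x\|^2$. Theorem 1 will show that it is not zero. Its feasible counterpart is

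$$w_x^{b,\lambda}=\arg\min_{w\in\mathcal H}\Big\{\|w-\mu_{b,x}(0)\|^2+\lambda^{-2}\sup_{a\in S}\langle w,\mu_{b,x}(a)\rangle^2\Big\}. \tag{2.3}$$

The problem is strongly convex, so its solution is unique and continuous in $x$. Write $W_j^{b,\lambda}=\prod_{l\ne j}w_{x_l}^{b,\lambda}(y_l)$.

### 2.3. Weighted quantile regression

Let $\tilde\beta$ be the pilot estimate described below, computed from the first $N=\lfloor n/\log n\rfloor$ individuals. With $\rho_\tau(u)=u(\tau-I(u<0))$ and $\lambda_n=n^{-4/15}$, our estimator $\hat\beta(\tau)$ is any solution of

$$\min_{v\in\mathbb R^p}\ \sum_{i>N}\sum_{j=1}^3W_{ij}^{\tilde\beta,\lambda_n}\,\rho_\tau(y_{ij}-x_{ij}^\top v). \tag{2.4}$$

The weights may be negative, but we will see that solutions exist with probability tending to one. Because there are two factors in each weight, the pilot's error enters the bias only through its square. This use of products and sample splitting is familiar from debiased estimation [7].

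The pilot is a minimum distance estimator in the manner of Wolfowitz [25]. Fix $\gamma\in(0,1)$. Call $(b,a_1,\dots,a_N)$ *admissible* if

- each $a_i$ lies in $\{0\}\cup S$, and at least $\gamma N$ of them are zero;
- $x_{ij}^\top b(\cdot)$ is strictly increasing for all $i\le N$ and $j\le3$.

Let $P_{b,a}$ be the law of $(x_{ij},\,a_i+x_{ij}^\top b(U_j))_{j\le3}$ when $i$ is drawn uniformly from $\{1,\dots,N\}$. Let $P$ be the true law of $(x_j,y_j)_{j\le3}$, and $P_N$ its empirical version. Set

$$J=\lceil N^{1/4}\rceil,\qquad \varepsilon_N=N^{-3/8}(\log N)^{1/2},\qquad s_j(v,\tau)=x_j\{I(y_j\le x_j^\top v)-\tau\}.$$

Let $\mathcal B_N$ be the finite set of functions that are constant on each of $J$ equal subintervals of $(0,1)$ and have coordinates in $J^{-1}\mathbb Z\cap[-J,J]$. Let $\mathcal F_N$ consist of the indicators of lower orthants in $\mathbb R^{3p+3}$, together with the coordinates of

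$$W_1^{b,\sqrt{\varepsilon_N}}\,s_1(v,\tau),\qquad b\in\mathcal B_N,\quad v\in\mathbb R^p,\quad\tau\in(0,1).$$

The pilot $(\tilde\beta,\tilde a)$ is an admissible pair that minimizes, to within $1/N$,

$$\sup_{T\in\mathcal F_N}|P_NT-P_{b,a}T| . \tag{2.5}$$

To make the choice measurable, one may restrict $b$ to piecewise linear functions with rational knots and values. Interpolating $\beta$ shows that, under A1 below, the restricted infimum is still at most the value at $(\beta,\alpha)$ whenever that pair is admissible. This is all we will use.

## 3. Asymptopia for short panels

Let $\mathcal X$ be the union of the supports of the $x_j$, and let $\mathcal T\subset(0,1)$ be a compact interval. Weak convergence is denoted by $\rightsquigarrow$. Constants $C$ may depend on the law of the data, but not on $n$. Our conditions are as follows.

**A1.** $\mathcal X$ is bounded, $\int_0^1\|\beta(\tau)\|^3d\tau<\infty$, and $x^\top\beta(\cdot)$ is strictly increasing for each $x\in\mathcal X$. Uniformly in $x\in\mathcal X$ and $\tau\in\mathcal T$,

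$$F(x^\top\beta(\tau)+h\,|\,x)=\tau+f_\tau(x)h+o(h)\qquad(h\to0),$$

with $f_\tau(x)$ bounded away from zero and infinity.

**A2.** $\alpha\in\{0\}\cup S$ almost surely, $\Pr(\alpha=0)>\gamma$, and $E\,I(\alpha=0)x_1x_1^\top$ is positive definite. If $v\ne0$ and $x_1^\top v=x_2^\top v=x_3^\top v$ almost surely, then $\Pr(\alpha=x_1^\top v)<\gamma$.

**A3.** For each $x\in\mathcal X$, the function $\varphi=\varphi(\cdot|x)$ satisfies the Paley–Wiener condition

$$\int\frac{\log|\varphi(t)|}{1+t^2}\,dt>-\infty. \tag{3.1}$$

Condition A1 is of the usual kind. The last part of A2 says which value is the common one. If only the intercept direction is constant within individuals, it requires that no other value of $\alpha$ have probability $\gamma$ or more, which is automatic when $\gamma=1/2$. It also permits time-invariant covariates.

Condition A3 needs no uniformity in $x$. It holds for every distribution supported on a half-line. In that case $\varphi$ is, up to a factor $e^{iat}$, the boundary value of a nonzero bounded analytic function in a half-plane; see Koosis [19]. It also holds if $|\varphi|$ decays no faster than a power, as for the asymmetric Laplace laws. It fails for the Gaussian, logistic and Student laws.

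**Theorem 1.** *Let $u$ be any random variable whose characteristic function satisfies (3.1). For all $0<c<M<\infty$ there is $w\in\mathcal H$ with*

$$Ew(u)=1,\qquad Ew(a+u)=0\quad\text{for }c\le|a|\le M.$$

*In particular, $g(x)>0$ for every $x\in\mathcal X$ under A3.*

We use the multiplier theorem of Beurling and Malliavin [3], in the form stated in [22]:

> If $\Omega\ge0$ is Lipschitz on $\mathbb R$ and $\int\Omega(t)(1+t^2)^{-1}dt<\infty$, then for every $\delta>0$ there is a nonzero $\chi\in L^2$, vanishing outside $[-\delta,\delta]$, whose Fourier transform satisfies $|\hat\chi|\le e^{-\Omega}$.

Theorem 1 is a relative of the interpolation problem for stationary processes, for which see Dym and McKean [9]. The Poisson integral estimates in its proof are of a classical type [19].

**Proof.** Write $\mu(a)=Ek(\cdot,a+u)$. It suffices to bound

$$\ell=\Big\|\mu(0)-\sum_lc_l\mu(a_l)\Big\|$$

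away from zero over all finite real combinations with $a_l\in S$. A multiple of the projection residual is then the required $w$. Put

$$H(z)=1-\sum_lc_le^{ia_lz},\qquad \Lambda(t)=\log\frac{1+t^2}{|\varphi(t)|}\ge0 .$$

Then $\int\Lambda(t)(1+t^2)^{-1}dt<\infty$, and the Fourier formula for $k$ gives

$$\int|H|^2e^{-2\Lambda}\,dt=\pi\ell^2/2 .$$

Define

$$L(t,r)=\int\frac{\Lambda(s)\,ds}{(|t-s|+r)^2},\qquad r(t)=\inf\{r\ge1:L(t,r)\le1\}. \tag{3.2}$$

The function $L(t,\cdot)$ is continuous and decreases to zero. Hence $L(t,r(t))\le1$, with equality when $r(t)>1$.

*Part 1.* We bound $H$ pointwise. The functions $e^{iMz}H(z)$ and $e^{-iMz}H(z)$ are bounded in the upper and lower half-planes respectively. So, for nonreal $z$,

$$\log|H(z)|\le M|\operatorname{Im}z|+\int\frac{|\operatorname{Im}z|}{\pi|z-s|^2}\log|H(s)|\,ds .$$

Fix a real $t$, and average this inequality over the disc with centre $t$ and radius $r=r(t)$. Since $\log|H|$ is subharmonic,

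$$\log|H(t)|\le Mr+\int K(s)\log|H(s)|\,ds ,$$

where the probability density $K$ is the average of the Poisson kernels.

For $|s-t|\ge2r$, each kernel is at most $r/\{\pi(|s-t|-r)^2\}$. For every $s$, each is at most $1/(\pi|z-s|)$, whose average over the disc is at most $2/(\pi r)$. Therefore

$$K(s)\le\frac{6r}{(|t-s|+r)^2}\le6 .$$

By (3.2) and Jensen's inequality,

$$\int K\log|H|\le\int K\Lambda+\tfrac12\log\int K|H|^2e^{-2\Lambda}\le6r+\tfrac12\log(3\pi\ell^2).$$

Thus

$$|H(t)|\le4\ell\,e^{(M+6)r(t)}. \tag{3.3}$$

*Part 2.* By Lemma 1 below, the multiplier theorem applies to

$$\Omega(t)=(M+6)r(t)+\log(1+t^2),\qquad\delta=c/3 .$$

The resulting $\chi$ does not depend on $H$, and it is continuous because $\hat\chi$ is integrable. After a translation, which preserves $|\hat\chi|$, we have $\chi(0)\ne0$ and $\chi=0$ outside $(-c,c)$. Fourier inversion and (3.3) now give

$$|\chi(0)|=\Big|\chi(0)-\sum_lc_l\chi(a_l)\Big|=\frac1{2\pi}\Big|\int\hat\chi(t)H(t)\,dt\Big|\le2\ell .\qquad\square$$

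**Lemma 1.** *The function $r$ in (3.2) is Lipschitz, and $\int r(t)(1+t^2)^{-1}dt<\infty$.*

**Proof.** The triangle inequality gives $L(t',r+|t-t'|)\le L(t,r)$. Hence $|r(t)-r(t')|\le|t-t'|$.

Fix $t$ with $r(t)>1$, so that $L(t,r(t))=1$, and put $h=r(t)/64$. Divide the line into intervals of length $h$, with $t$ as an endpoint. If one of these contains a point $s_0$ with $r(s_0)\le h$, then $L(s_0,h)\le1$, so the integral of $\Lambda$ over that interval is at most $4h^2$. The set $\{s:r(s)\le h\}$ therefore contributes to $L(t,r(t))$ at most

$$2\sum_{l\ge0}\frac{4h^2}{(lh+64h)^2}<\frac14 .$$

The set $\{|s|>2|t|\}$ contributes at most $4\int_{|s|>2|t|}\Lambda(s)s^{-2}ds$. This is below $1/4$ for $|t|\ge t_0$, say.

For such $t$, at least half of $L(t,r(t))$ comes from points $s$ with $r(t)<64r(s)$ and $1+s^2\le4(1+t^2)$. Also, $|t-s|+r(t)\ge\max\{|t-s|,r(s)\}$. Consequently

$$\frac{r(t)}{1+t^2}\le512\int\frac{\Lambda(s)}{1+s^2}\,\frac{r(s)}{\max\{|t-s|,r(s)\}^2}\,ds .$$

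The last fraction has integral $4$ in $t$, so the right side is integrable. On the remaining set, where $r(t)=1$ or $|t|<t_0$, the function $r$ is bounded. □

### 3.1. Asymptotics for the weighted quantile regression estimator

Let $\xi(\tau)=\sum_jW_js_j(\beta(\tau),\tau)$, which has mean zero by the Proposition. Set

$$D_0(\tau,\tau')=E\,\xi(\tau)\xi(\tau')^\top,\qquad D_1(\tau)=\sum_jE\,G_jf_\tau(x_j)x_jx_j^\top .$$

By Theorem 1, $G_1>0$ on $\{\alpha=0\}$. So $EG_1x_1x_1^\top$ is positive definite, and $D_1(\tau)$ is positive definite uniformly on $\mathcal T$. On $\{\alpha=0\}$, the mean of $\xi(\tau)$ given $U_1$ and the covariates is $G_1x_1\{I(U_1\le\tau)-\tau\}$. Hence $D_0(\tau,\tau)$ is positive definite too.

**Theorem 2.** *Under (2.1) and A1–A3, with $m=3$ and $n\to\infty$,*

$$\sqrt n\,(\hat\beta(\tau)-\beta(\tau))=-D_1(\tau)^{-1}\frac1{\sqrt n}\sum_{i>N}\xi_i(\tau)+o_p(1)$$

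*uniformly on $\mathcal T$. Hence $\sqrt n(\hat\beta-\beta)\rightsquigarrow\mathbb B$ in $\ell^\infty(\mathcal T)^p$, where $\mathbb B$ is a centred Gaussian process with covariance $D_1(\tau)^{-1}D_0(\tau,\tau')D_1(\tau')^{-1}$.*

**Proof.** We first study the feasible weights, then establish consistency and a rate for the pilot, and finally expand (2.4). Distances between coefficient functions are measured by

$$d(b,b')=\int_0^1\min\{1,\|b(\tau)-b'(\tau)\|\}\,d\tau .$$

For $x\in\mathcal X$ and all $a$, we have $\|\mu_{b,x}(a)\|\le1$ and $\|\mu_{b,x}(a)-\mu_{b',x}(a)\|\le Cd(b,b')$.

*Part 1. The weights.* Let $w=w_x^{b,\lambda}$. Comparison with zero in (2.3) gives $|\langle w,\mu_{b,x}(a)\rangle|\le\lambda$ on $S$. Optimality of $w$ among its scalar multiples gives $\|w\|^2\le\langle w,\mu_{b,x}(0)\rangle$, so $\|w\|\le1$. It follows that, for any $b'$,

$$\sup_{a\in S}|\langle w,\mu_{b',x}(a)\rangle|\le\lambda+Cd(b,b'), \tag{3.4}$$

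and that

$$\langle w,\mu_{\beta,x}(0)\rangle\ge\|w\|^2-Cd(b,\beta)\|w\|\ge-C'd(b,\beta)^2 .$$

Using positive parts, define

$$G_j^{b,\lambda}=I(\alpha=0)\prod_{l\ne j}\langle w^{b,\lambda}_{x_l},\mu_{\beta,x_l}(0)\rangle_+ .$$

Condition as in the Proposition. When $\alpha\in S$, both weights obey (3.4). When $\alpha=0$, taking positive parts costs $O(d(b,\beta)^2)$. Thus, uniformly in $(v,\tau)$,

$$E\,W_j^{b,\lambda}s_j(v,\tau)=E\,G_j^{b,\lambda}x_j\{F(x_j^\top v|x_j)-\tau\}+O(\lambda^2+d(b,\beta)^2). \tag{3.5}$$

Now let $\lambda\to0$ and $d(b,\beta)/\lambda\to0$. Comparison with $w_x$ in (2.3) gives

$$\limsup\|w_x^{b,\lambda}-\mu_{\beta,x}(0)\|\le\|w_x-\mu_{\beta,x}(0)\| .$$

By (3.4), every weak limit point of $w_x^{b,\lambda}$ is orthogonal to $\mu_{\beta,x}(a)$ for all $a\in S$. Among such elements, $w_x$ is the unique closest one to $\mu_{\beta,x}(0)$. So $w_x^{b,\lambda}\to w_x$ weakly, and the last display makes the convergence strong. By dominated convergence,

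$$W_j^{b,\lambda}\to W_j\quad\text{and}\quad G_j^{b,\lambda}\to G_j\quad\text{in mean square.} \tag{3.6}$$

*Part 2. Consistency of the pilot.* The class $\mathcal F_N$ is uniformly bounded. It is a union of $\exp(O(J\log J))$ classes with a common polynomial bound on their uniform covering numbers. The maximal inequality [24, Theorem 2.14.1] gives

$$E\sup_{T\in\mathcal F_N}|P_NT-PT|=O(\varepsilon_N).$$

Since $P_{\beta,\alpha}T$ is a conditional expectation of $P_NT$, the same bound holds with $P_{\beta,\alpha}$ in place of $P_N$. The true pair is admissible with probability tending to one. Hence

$$\sup_{T\in\mathcal F_N}|P_{\tilde\beta,\tilde a}T-PT|=O_p(\varepsilon_N). \tag{3.7}$$

Every subsequence therefore has a further subsequence along which $P_{\tilde\beta,\tilde a}\rightsquigarrow P$ almost surely. Apply Lemma 2 below. The vector $v$ it provides is zero by A2, so

$$\tilde d:=d(\tilde\beta,\beta)=o_p(1).$$

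*Part 3. The rate of the pilot.* Choose a basis $x^1,\dots,x^p$ of $\mathbb R^p$ from $\mathcal X$, and let $V$ be a sufficiently large multiple of $\sum_l(x^l)^\top\beta$. Then $V$ is increasing, and its increments dominate in size those of $\beta$ and of every $x^\top\beta$ with $x\in\mathcal X$. Since $V\in L^3$, we have $|V(\tau)|\le C\{\tau(1-\tau)\}^{-1/3}$. Therefore

$$\int_0^1\min\{1,V(\tau+h)-V(\tau-h)\}\,d\tau\le Ch^{3/4}, \tag{3.8}$$

where the integrand is read as one outside $(h,1-h)$. Indeed, for small $h$, discard an interval of length $h^{3/4}$ at each end. The integral of the increment over the rest telescopes to at most $Ch(h^{3/4})^{-1/3}$.

By (3.8), rounding $\beta$ at the midpoints of the $J$ subintervals gives, for large $N$, an element $b^\circ\in\mathcal B_N$ with

$$d(b^\circ,\beta)\le CJ^{-3/4}=o(\sqrt{\varepsilon_N}).$$

Let $W^\circ$ and $G^\circ$ denote $W_1^{b,\lambda}$ and $G_1^{b,\lambda}$ at $(b^\circ,\sqrt{\varepsilon_N})$. Apply (3.7) to $W^\circ s_1(\tilde\beta(\tau),\tau)$.

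Under $P_{\tilde\beta,\tilde a}$, individuals with $\tilde a_i=0$ contribute nothing, since $s_1$ then has mean zero. By (3.4), the others contribute at most $C(\varepsilon_N+\tilde d^2)$. Under $P$ we use (3.5). Holding $\tilde\beta$ fixed in the expectation, we obtain

$$\sup_{0<\tau<1}\big\|E\,G^\circ x_1\{F(x_1^\top\tilde\beta(\tau)|x_1)-\tau\}\big\|\le\eta,\qquad 0<\eta=O_p(\varepsilon_N)+C\tilde d^2 . \tag{3.9}$$

Since $EG_1x_1x_1^\top$ is positive definite and (3.6) holds, there is $\kappa>0$ such that

$$E\,G^\circ I(|x_1^\top e|\ge\kappa)\ge\kappa$$

for all unit vectors $e$ and all large $N$. Put $h=2\eta/\kappa^2$ and $\Delta(\tau)=\tilde\beta(\tau)-\beta(\tau)$. We claim that

$$\kappa\|\Delta(\tau)\|\le V(\tau+h)-V(\tau-h)\qquad(h<\tau<1-h).$$

If this fails at $\tau$, take $e=\Delta(\tau)/\|\Delta(\tau)\|$. The variable $x_1^\top e\,\{F(x_1^\top\tilde\beta(\tau)|x_1)-\tau\}$ is nonnegative. When $|x_1^\top e|\ge\kappa$, the point $x_1^\top\tilde\beta(\tau)$ lies outside the interval between the $(\tau-h)$th and $(\tau+h)$th conditional quantiles, so the variable is at least $\kappa h$. The norm in (3.9) is then at least $\kappa^2h=2\eta$, a contradiction.

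The claim and (3.8) give

$$\tilde d\le C\eta^{3/4}\le O_p(\varepsilon_N^{3/4})+C\tilde d^{3/2}.$$

Since $\tilde d=o_p(1)$, the last term can be absorbed on the left. As $9/32>4/15$, we conclude that

$$\tilde d=O_p(\varepsilon_N^{3/4})=o_p(\lambda_n). \tag{3.10}$$

*Part 4. The final regression.* Condition on the pilot sample, and note that $(n-N)/n\to1$. Let $R_n(v,\tau)$ be the objective in (2.4) divided by $n-N$. Let $\Psi_n(v,\tau)$ be the corresponding sample mean of $\sum_jW_j^{\tilde\beta,\lambda_n}s_j(v,\tau)$. For a unit vector $e$ and $t\ge0$,

$$R_n(\beta(\tau)+te,\tau)-R_n(\beta(\tau),\tau)=\int_0^te^\top\Psi_n(\beta(\tau)+se,\tau)\,ds. \tag{3.11}$$

Let $Z_n(v,\tau)$ be the centred and normalized empirical process of $\sum_jW_js_j(v,\tau)$ over $i>N$. This class of functions is Donsker. Replacing $W_j$ by $W_j^{\tilde\beta,\lambda_n}$ changes the process by $o_p(1)$ uniformly. This follows from the same maximal inequality, because the envelope of the differences tends to zero in mean square by (3.6) and (3.10).

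Since $\lambda_n^2=o(n^{-1/2})$, (3.5) gives, uniformly in $(v,\tau)$,

$$\Psi_n=\bar\Psi_n+n^{-1/2}Z_n+o_p(n^{-1/2}), \tag{3.12}$$

where

$$\bar\Psi_n(v,\tau)=\sum_jE\,G_j^{\tilde\beta,\lambda_n}x_j\{F(x_j^\top v|x_j)-\tau\}.$$

The function $e^\top\bar\Psi_n(\beta(\tau)+se,\tau)$ is nondecreasing in $s$. By A1 and (3.6), there are constants $c_1,t_1>0$ such that, with probability tending to one, it is at least $c_1\min(s,t_1)$ for all $e$, all $s\ge0$ and all $\tau\in\mathcal T$. So (3.11) is at least

$$t\{c_1\min(t,t_1)/2-O_p(n^{-1/2})\}.$$

Minimizers therefore exist with probability tending to one, and they lie within $O_p(n^{-1/2})$ of $\beta(\tau)$, uniformly on $\mathcal T$.

Each $F(\cdot|x)$ is continuous, hence uniformly continuous. By dominated convergence, $s_j(v,\tau)$ is uniformly continuous in $v$ in mean square. Combining asymptotic equicontinuity of $Z_n$ with A1, (3.6), (3.11) and (3.12) yields

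$$n\{R_n(\beta(\tau)+\delta/\sqrt n,\tau)-R_n(\beta(\tau),\tau)\}=\delta^\top Z_n(\beta(\tau),\tau)+\tfrac12\delta^\top D_1(\tau)\delta+o_p(1),$$

uniformly for $\tau\in\mathcal T$ and bounded $\delta$. The quadratic is uniformly strongly convex, so the minimizer equals $-D_1(\tau)^{-1}Z_n(\beta(\tau),\tau)+o_p(1)$ uniformly. This is the stated representation. The Donsker property gives the Gaussian limit. □

It remains to prove the compactness lemma used in Part 2. Its identification step is a version of Kotlarski's [20] argument.

**Lemma 2.** *Assume A1, that $\alpha$ is bounded, and that $Ex_1x_1^\top$ is nonsingular. Fix any $c,M,\gamma$. Almost surely the following holds. If admissible pairs satisfy $P_{b,a}\rightsquigarrow P$ along a subsequence, then along a further subsequence $b\to\beta+v$ almost everywhere, for a constant vector $v$ with*

$$x_1^\top v=x_2^\top v=x_3^\top v,\qquad \alpha-x_1^\top v\in\{0\}\cup S\quad\text{a.s.},\qquad \Pr(\alpha=x_1^\top v)\ge\gamma .$$

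**Proof.** Work on the event that the empirical law of the covariates converges and the sample points are dense in $\mathcal X$. For some $\kappa>0$ and all large $N$, every unit vector $e$ satisfies $|x_{i1}^\top e|\ge\kappa$ for at least $\kappa N$ individuals.

If $\|b(\tau)\|$ were unbounded for some $\tau$, monotonicity would send mass at least $\kappa\min(\tau,1-\tau)$ to infinity under $P_{b,a}$, contradicting tightness. So Helly's theorem, applied at $p$ linearly independent sample points, gives a subsequence along which $b\to b^*$ pointwise. The function $x^\top b^*(\cdot)$ is nondecreasing for each $x\in\mathcal X$.

Along a further subsequence, the empirical law of $(x_{i1},x_{i2},x_{i3},a_i)$ converges to that of some $(x_1,x_2,x_3,a^*)$, with $a^*\in\{0\}\cup S$ and $\Pr(a^*=0)\ge\gamma$. Then $(b^*,a^*)$ generates $P$ through (2.1).

Condition on the covariates. Let $\Gamma,\Gamma^*$ be the characteristic functions of $\alpha,a^*$, and let $\varphi_j,\varphi_j^*$ be those of the two sets of errors. Then

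$$\Gamma(t_1+t_2+t_3)\prod_j\varphi_j(t_j)=\Gamma^*(t_1+t_2+t_3)\prod_j\varphi_j^*(t_j).$$

Near the origin nothing vanishes, and the ratio $Q=\Gamma/\Gamma^*$ satisfies $Q(s+t)=Q(s)Q(t)$ and $Q(-t)=\overline{Q(t)}$. So $Q(t)=e^{i\sigma t}$ there, with $\sigma$ real and depending on the covariates.

Both effects are bounded, so $\Gamma$ and $\Gamma^*$ are entire, and $\Gamma=e^{i\sigma t}\Gamma^*$ everywhere. Thus $a^*$ is conditionally distributed as $\alpha-\sigma$. The zeros of $\Gamma^*$ are isolated, so $\varphi_j^*=e^{i\sigma t}\varphi_j$ everywhere.

By monotonicity, $x_j^\top\{b^*(\tau)-\beta(\tau)\}=\sigma$ almost surely, for each $j$ and almost every $\tau$. Nonsingularity of $Ex_1x_1^\top$ makes $b^*-\beta$ almost everywhere equal to a constant $v$, and then $\sigma=x_j^\top v$. □

When there is only one tied value, the constants need not be known.

**Corollary.** *Suppose that A1–A3 hold for some unknown $c,M,\gamma$, and that the probability in the last part of A2 is always zero. Let $\hat k$ be the least integer $k\ge2$ for which some pair admissible for $(c,M,\gamma)=(1/k,k,1/k)$ has $P_{b,a}$ within Kolmogorov distance $N^{-1/4}$ of $P_N$. Then $\Pr(\hat k=k_0)\to1$ for a constant $k_0$. The estimator computed with $(1/\hat k,\hat k,1/(2\hat k))$ obeys Theorem 2, with limiting weights defined by $c=1/k_0$ and $M=k_0$.*

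**Proof.** Let $k_0$ be the least $k\ge2$ such that $\Pr(\alpha=0)\ge1/k$ and the nonzero effects satisfy $1/k\le|\alpha|\le k$ almost surely. This value passes the test with probability tending to one: take $b=\beta$ and $a=\alpha$, resetting $O_p(\sqrt N)$ coordinates to zero if necessary.

If a smaller $k$ passed infinitely often, Lemma 2 would apply. Its $v$ would have to be zero, contradicting the minimality of $k_0$. Finally, A2 holds for $(1/k_0,k_0,1/(2k_0))$. □

## 4. Counterexamples

Theorem 2 holds at each fixed law, so a minimax lower bound would not show that its assumptions are needed. We give lower bounds of the same pointwise kind.

Let $x_{ij}=(1,z_{ij})^\top$, where the $z_{ij}$ are iid Bernoulli$(1/2)$ and independent of the effects. The median slope $\beta_2(1/2)$ is then the difference between the medians of the two error distributions.

**Theorem 3.** *Fix $m\ge3$ and $q\in(0,1)$. Consider any one of the following classes of laws satisfying (2.1) and A1, where all densities are infinitely differentiable.*

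*(i) No gap. The errors are bounded and have densities, $\Pr(\alpha=0)=q$, and the other effects have a compactly supported density.*

*(ii) No ties. The errors are as in (i), and the effects have a density supported in $S$.*

*(iii) No Paley–Wiener condition. The error densities are within a factor of two of the standard Gaussian density, $\Pr(\alpha=0)=q$, and the other effects have a density supported in $S$.*

*For every sequence of estimators $T_n$, the class contains a law under which*

$$\limsup_{n\to\infty}\Pr\big(|T_n-\beta_2(1/2)|>n^{-\epsilon}\big)\ge1/4\qquad\text{for every }\epsilon>0 .$$

**Proof.** We add a rapid oscillation to one error density, and hide its phase by perturbing the nonzero effects. A standard category argument then produces a single bad law.

*Part 1. The family.* In (i) and (ii), let $f_*$ be a smooth density that is positive exactly on $(-1,1)$. In (iii), let it be standard Gaussian. Let $h_*$ be a smooth, compactly supported density that is positive on a compact interval $I_0$. In (i) take $I_0=[-1,1]$. In the other cases let $h_*$ be supported in $(c,M)$. In (ii) replace $q$ by zero.

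The error density is $f_*$ when $z=0$ and $f_*(1+\psi)$ when $z=1$. The effects have law $q\delta_0+(1-q)(h_*+h)\,da$. Here

- $\psi$ lies in the closure of the real trigonometric polynomials, with arbitrary frequencies, under uniform convergence of each derivative, and $\int f_*\psi=0$;
- $h$ is smooth and supported in $I_0$, and $\int h=0$.

With this topology on both coordinates, the pairs $(\psi,h)$ form a Fréchet space. The open subset $\Theta$ on which $\sup|\psi|<1/2$ and $\sup|h|<\min_{I_0}h_*$ is a Baire space, and its laws belong to the stated class.

The law of the data, in total variation, and the median slope are continuous on $\Theta$. So the sets

$$\Theta_{\epsilon,n_0}=\{\Pr(|T_n-\beta_2(1/2)|>n^{-\epsilon})\le1/4\ \text{ for all }n\ge n_0\}$$

are closed. By Baire's theorem, it suffices to show that each has empty interior, for rational $\epsilon\in(0,1)$.

Suppose that one has an interior point $(\psi_0,h_0)$. We may take $\psi_0$ to be a trigonometric polynomial. Let $\Pi_0$ be the corresponding law of the effects.

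*Part 2. Hiding the phase.* Replace $\psi_0(u)$ by $\psi_0(u)+\eta\cos(\omega u+\theta)$. Call a quantity *negligible* if it is $O(\omega^{-k})$ for every $k$ as $\omega\to\infty$, uniformly in $\eta,\theta\in[0,1]$.

Given the covariates and $\alpha=a$, the product of the $m$ error densities has the form

$$\sum_{|l|\le m}e^{il(\theta-\omega a)}A_l(a,y).$$

Each $A_l$ is a linear combination of finitely many fixed functions

$$A(a,y)=e^{isa}\prod_jf_*(y_j-a),$$

with bounded coefficients that do not depend on $a$ or $\theta$. We include $s=0$ in this finite list.

In (i) and (iii) we need a real smooth function $B=B_\omega$, supported in $I_0$, with each derivative bounded by a power of $\omega$, such that

$$\int\Big|\int e^{il\omega a}A(a,y)B(a)\,da-I(l=0)A(0,y)\Big|\,dy\quad\text{is negligible for }|l|\le2m . \tag{4.1}$$

Let $\zeta\ge0$ be a nonzero smooth function supported in $I_0$.

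In (i), take $\zeta(0)=1$ and $B(a)=\zeta(a)\sin(\omega a/2)/(\pi a)$. The inner integral in (4.1) is $(2\pi)^{-1}$ times the integral of $\int e^{ita}A(a,y)\zeta(a)\,da$ over $|t-l\omega|\le\omega/2$. This transform decays faster than any power of $t$, uniformly in $y$, and it vanishes for $y$ outside a bounded set. Fourier inversion gives (4.1).

In (iii), let $D=\lfloor\log\omega\rfloor$. Take $B=\zeta p_D$, where $p_D$ is the polynomial of degree at most $D$ such that $\int\zeta p_DR=R(0)$ for every polynomial $R$ of degree at most $D$. Expanding in Legendre polynomials on an interval where $\zeta$ is bounded below gives

$$\max_{|a|\le M}|R(a)|\le C^D\|R\|_{L^2(\zeta)} .$$

Hence $|p_D|\le C^{2D}$ on $[-M,M]$. By Markov's polynomial inequality, $\sup|B^{(k)}|\le C_k\omega^{C'}$, with $C'$ independent of $k$. Integration by parts then proves (4.1) for $l\ne0$.

For $l=0$, note that $A$ is entire in $a$, and its maximum over any fixed disc is integrable in $y$. The supremum over $[-M,M]$ of its Taylor remainder of degree $D$ therefore has $L^1(dy)$ norm $O(e^{-kD})$ for every $k$. Since $B$ reproduces the value of the Taylor polynomial at zero, (4.1) follows.

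Now give the effects the real measure

$$\Pi_\theta=\Pi_0+q\sum_{0<|l|\le m}(e^{-il\theta}-1)e^{il\omega a}B(a)\,da ,$$

with $\Pi_\theta=\Pi_0$ in (ii). Apply (4.1), and integrate by parts against the smooth part of $\Pi_0$. Up to negligible errors in $L^1(dy)$,

$$\int e^{il(\theta-\omega a)}A(a,y)\,d\Pi_\theta(a)=\begin{cases}\int A(a,y)\,d\Pi_0(a),&l=0,\\ qA(0,y),&l\ne0.\end{cases}$$

The right side does not depend on $\theta$.

The total masses of the perturbed error density and of $\Pi_\theta$ differ negligibly from one. For $\Pi_\theta$, this follows from (4.1) with $s=0$. Correct them by adding negligible multiples of $f_*$ and $\zeta$. Let $\nu=\nu(\omega)>0$ be a negligible bound on these corrections, and on the resulting $L^1$ distance between the data densities of one individual at phases $0$ and $\theta$.

*Part 3. Separating the medians.* Take $\eta=\theta=\nu^{\epsilon/4}$ and $n=\lfloor1/(4\nu)\rfloor$. Since $\nu^{\epsilon/4}$ is still negligible, the parameter points with phases $0$ and $\theta$ both converge to $(\psi_0,h_0)$. They eventually lie in $\Theta_{\epsilon,n_0}$, and their $n$-sample laws are within $1/4$ in total variation.

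By integration by parts, their error distribution functions at $z=1$ differ at $u$ by

$$2\eta\sin(\theta/2)\,\omega^{-1}\{f_*(u)\cos(\omega u+\theta/2)+O(\omega^{-1})\}+O(\nu). \tag{4.2}$$

Let $u_0$ be the median of $f_*(1+\psi_0)$, and let $\omega\to\infty$ through values with $\cos(\omega u_0)=1$. The median at phase $0$ is $u_0+o(1/\omega)$. Evaluating (4.2) there, and using boundedness of the densities, shows that the two medians differ by at least a constant times $\nu^{\epsilon/2}/\omega$. This eventually exceeds $2n^{-\epsilon}$.

The events that $T_n$ is within $n^{-\epsilon}$ of the two slopes are then disjoint, and each has probability at least $3/4$ under its own law. The total variation distance must be at least $1/2$, a contradiction. □

## 5. Extensions

Several questions are left open. The argument needs two weights in order to square the pilot's error, so it does not cover $m=2$. Theorem 2 is not uniform over the model, and its variance can be very large when the gap is small or the errors are nearly Gaussian. Theorem 3(iii) rules out a guarantee over a neighbourhood of the Gaussian law, but it leaves room for results on narrower classes of analytic errors.

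The weights were chosen for convenience, and no claim of efficiency is made. Finally, the pilot (2.5) is a device for proving attainability rather than a practical algorithm, and (2.4) is not convex. Alternating between (2.3) and (2.4), starting from the $\ell_1$ penalized fit, is a natural procedure to investigate.
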